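# Spectral Decay and the Limits of Operator Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov acceleration with Operator Decomposition (NOD) finds a zero of $\nabla\phi+\mathbb S$, where $\phi$ is smooth and $\mu$-strongly convex and $\mathbb S$ is monotone and $L_{\mathbb S}$-Lipschitz, at a cost that grows like $L_{\mathbb S}/\mu$. We determine how far this dependence can be improved when the singular values of the Jacobian of $\mathbb S$ decay. Suppose that the Jacobian has Schatten $p$-norm at most $\sigma$ almost everywhere, with $L_{\mathbb S}\ge\mu$ and $\sigma\ge2\mu$. When $\phi$ is known and the dimension is unrestricted, the number of evaluations of $\mathbb S$ that a deterministic method needs to halve a given bound on the distance to the solution is

$$
\Theta_p\left(\min\left\{\frac{L_{\mathbb S}}{\mu},\Big(\frac{\sigma}{\mu}\Big)^{p}\right\}\right)\ \ \text{for }0<p<1,
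\qquad
\Theta\left(\min\left\{\frac{L_{\mathbb S}}{\mu},\frac{\sigma/\mu}{\log(\sigma/\mu)}\right\}\right)\ \ \text{for }p=1 .
$$

Thus a nuclear norm bound saves at most a logarithmic factor, although it reduces the cost to $O(\sqrt{\sigma/\mu})$ under bilinear coupling. The lower bounds hold for convex-concave couplings and rest on a new interpolation theorem for monotone operators. The upper bounds come from a Gaussian cutting-plane method, whose arithmetic cost we do not bound.

## 1 Introduction

We study the equation

$$
\mathbb T(z):=\nabla\phi(z)+\mathbb S(z)=0,\qquad z\in\mathbb R^d,
$$

where $\phi$ is $\mu$-strongly convex and $L_\phi$-smooth, and $\mathbb S$ is monotone and $L_{\mathbb S}$-Lipschitz. The leading example is the minimax problem

$$
\min_x\max_y\ g(x)+\mathcal C(x,y)-h(y),
$$

for which $\phi(x,y)=g(x)+h(y)$ and $\mathbb S=(\nabla_x\mathcal C,-\nabla_y\mathcal C)$ is the saddle operator of a convex-concave coupling $\mathcal C$.

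Lee, Ryu, and Yun [12] proved that their method NOD solves this equation in

$$
O\left(\sqrt{\frac{L_\phi}{\mu}+\frac{L_{\mathbb S}^2}{\mu^2}}\ \log\frac1\epsilon\right)
$$

iterations. Their motivation is Asplund's decomposition [2] of a monotone operator into a convex gradient and an acyclic remainder, and they give an example in which this remainder is nonlinear. The optimality of NOD, however, is inherited from a bilinear instance [22], whose coupling matrix has many singular values of order $L_{\mathbb S}$.

This leaves room for a better bound when few singular values are large. Suppose, for instance, that the Jacobian $D\mathbb S(z)$ has nuclear norm at most $\sigma$ at every point, and that $\phi$ is known. If $\mathbb S$ is a convex gradient, acceleration halves the distance to the solution with $O(\sqrt{\sigma/\mu})$ evaluations. If $\mathbb S$ is skew linear, deflation achieves the same. Both classical components of a monotone operator therefore admit a quadratic speedup.

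We show that general monotone operators do not. For deterministic methods, the optimal cost is $\Theta(\chi/\log\chi)$, where $\chi=\sigma/\mu$. A polynomial improvement over NOD is possible for Schatten exponents $p<1$ and for no others. The table gives the number of evaluations of $\mathbb S$ per halving, for known $\phi$ and $L_{\mathbb S}=\sigma$.

| | $0<p<1$ | $p=1$ | $1<p<\infty$ |
|---|---|---|---|
| Skew linear $\mathbb S$ (Section 4.1) | $O(\chi^{p/(p+1)})$ | $O(\sqrt\chi)$ | $O(\chi^{p/(p+1)})$ |
| Monotone $\mathbb S$, earlier bounds [12, 20] | $O(\chi)$ | $O(\chi)$ | $O(\chi)$ |
| Monotone $\mathbb S$, this work | $\Theta(\chi^p)$ | $\Theta(\chi/\log\chi)$ | $\Omega(\chi/(\log\chi)^{1/p})$ |

The lower bound keeps the values of a hard linear operator at the queried points and discards most of its curvature elsewhere. We prove that any $n$ values can be kept with a nuclear norm only $O(\log n)$ times the inverse cocoercivity modulus. The upper bound must cope with dominant singular directions that change from point to point. There, monotonicity turns the pointwise assumption into a dimension-free bound on a Gaussian volume.

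## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. The symbol $C_p$ denotes a constant that depends only on $p$ and may change between occurrences.

### 2.1 Matrices and measures

A matrix $A$ with singular values $s_1(A)\ge s_2(A)\ge\cdots$ has Schatten norm $\|A\|_p=(\sum_js_j(A)^p)^{1/p}$, which is a quasi-norm if $p<1$. We use the following facts [6].

- **(M1)** $s_j(BAC)\le\|B\|\|C\|s_j(A)$, $\ |\operatorname{tr}A|\le\|A\|_1$, and $|\det(I+A)|\le\prod_j(1+s_j(A))$.
- **(M2)** If $H\succeq0$, then $\|H^{1/2}CH^{1/2}\|_p\le\|C\|\|H\|_p$.
- **(M3)** For $0<p\le1$, the map $A\mapsto\operatorname{tr}A^p$ is nondecreasing and subadditive on positive semidefinite matrices. The map $A\mapsto\operatorname{tr}A^{-p}$ is convex on positive definite matrices.

Let $\gamma_{c,s}$ be the Gaussian measure with mean $c$ and covariance $s^2I$, let $\gamma=\gamma_{0,1}$, and let $\mathrm{KL}$ denote relative entropy.

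- **(P1)** Marginals of log-concave functions are log-concave [17].
- **(P2)** $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^f$ for probability measures $\nu,\pi$ [7].
- **(P3)** A centered $1$-Lipschitz function $f$ satisfies $\gamma(|f|>t)\le2e^{-t^2/2}$ [7]. Hence $\mathbb E_\gamma\max_if_i^2\le2\log(2eN)$ for any $N$ such functions.
- **(P4)** The $\gamma$-measure of an intersection of origin-symmetric slabs is at least the product of their measures [18].

### 2.2 Operators

We use standard monotone operator theory [4]. In particular, the resolvents of maximal monotone operators are exactly the everywhere-defined firmly nonexpansive maps, and a maximal strongly monotone operator has a Lipschitz inverse. The unique zero of $\mathbb T$ is denoted by $z_\star$.

The following is the usual estimate for Tseng's method [20].

**Lemma 2.1.** *Let $\mathbb T=\mathbb A+\mathbb B$, where both terms are continuous and monotone and $\mathbb A$ is $\mu$-strongly monotone. For $\lambda\ge\mu$ and $\eta=1/(2\lambda)$, put*

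$$
u=(I+\eta\mathbb A)^{-1}(z-\eta\mathbb Bz),\qquad z^+=u-\eta(\mathbb Bu-\mathbb Bz).
$$

*If $\|\mathbb Bu-\mathbb Bz\|\le\lambda\|u-z\|$, then $\|z^+-z_\star\|^2\le(1-\frac{\mu}{4\lambda})\|z-z_\star\|^2$.*

*Proof.* Since $z-z^+=\eta\mathbb T(u)$,

$$
\begin{aligned}
\|z-z_\star\|^2-\|z^+-z_\star\|^2
&=2\eta\langle\mathbb T(u),u-z_\star\rangle+\|z-u\|^2-\|z^+-u\|^2\\
&\ge2\eta\mu\|u-z_\star\|^2+\tfrac34\|z-u\|^2\ \ge\ \tfrac{\eta\mu}2\|z-z_\star\|^2. \qquad\blacksquare
\end{aligned}
$$

### 2.3 Problem class

An instance consists of a smooth $\mu$-strongly convex function $\phi$ and a monotone $L_{\mathbb S}$-Lipschitz operator $\mathbb S$ such that

$$
\|D\mathbb S(z)\|_p\le\sigma\qquad\text{for almost every }z. \tag{1}
$$

Note that (1) makes $\mathbb S$ also $\sigma$-Lipschitz. We set $\chi=\sigma/\mu$.

A method is given $\phi$, the parameters, a point $z_0$, and a bound $R\ge\|z_0-z_\star\|$. It may evaluate $\mathbb S$ at arbitrary, adaptively chosen points. Let $\mathcal N_p$ be the least $N$ such that, in every dimension, some deterministic method returns a point within $R/2$ of $z_\star$ on every instance after at most $N$ evaluations.

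**Theorem 2.2.** *Let $L_{\mathbb S}\ge\mu$ and $\chi\ge2$. Put $m_p(\chi)=\chi^p$ for $p<1$ and $m_1(\chi)=\chi/\log\chi$. With implied constants depending only on $p$:*

1. *If $0<p\le1$, then $\mathcal N_p=\Theta(\min\{L_{\mathbb S}/\mu,\ m_p(\chi)\})$.*
2. *If $1<p<\infty$, then $\mathcal N_p=\Omega(\min\{L_{\mathbb S}/\mu,\ \chi/(\log\chi)^{1/p}\})$ and $\mathcal N_p=O(\min\{L_{\mathbb S}/\mu,\ \chi\})$.*

*The lower bounds already hold when $\phi(z)=\frac\mu2\|z\|^2-\langle b,z\rangle$ and $\mathbb S$ is the saddle operator of a convex-concave function.*

The two directions are established in Sections 3 and 4 and combined in Section 4.2.

## 3 Hard instances

Throughout this section $0<p\le1$. For $n\ge2$, define

$$
\Delta_p(n)=n^{1/p-1}\quad(p<1),\qquad\qquad\Delta_1(n)=\log n.
$$

We first need a function that dominates $n$ rank-one quadratics while having a small Hessian. Its construction is given in Appendix A.

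**Lemma 3.1.** *Let $\omega_1,\dots,\omega_n$ have norm at most one and span a Euclidean space $V$. There is a strongly convex $\psi\in C^1(V)\cap C^2(V\setminus\{0\})$ with $\psi(0)=0$ and $\nabla\psi(0)=0$ such that, for $v\ne0$,*

$$
\psi(v)\ge\tfrac12\max_j\langle\omega_j,v\rangle^2,\qquad\|\nabla^2\psi(v)\|_p\le C_p\Delta_p(n).
$$

Next we interpolate the identity by a subdifferential whose inverse has small Jacobians.

**Lemma 3.2.** *Let $W$ be a set of at most $n$ points that contains $0$ and spans a Euclidean space $V$. There is a convex function $h\colon V\to\mathbb R$ with the following properties.*

1. *$a\in\partial h(a)$ for every $a\in W$.*
2. *For every $w\notin W$ and $\zeta\in\partial h(w)$, there is $H\succ0$ with $\|H\|_p\le C_p\Delta_p(n)$ and*
$$
h(w+v)\ge h(w)+\langle\zeta,v\rangle+\tfrac12\langle H^{-1}v,v\rangle-o(\|v\|^2)\qquad(v\to0).
$$

*Proof.* The case $V=\{0\}$ is trivial. Otherwise, for each $a\in W$, the unit vectors $(a'-a)/\|a'-a\|$ with $a'\in W\setminus\{a\}$ span $V$. Pad them with zero vectors and let $\psi_a$ be given by Lemma 3.1. Using convex conjugates, define

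$$
h_a(w)=\tfrac12\|a\|^2+\langle a,w-a\rangle+\psi_a^*(w-a),\qquad h=\max_{a\in W}h_a.
$$

The map $\nabla\psi_a$ is a homeomorphism fixing $0$. Hence $\psi_a^*$ is $C^1$, and it vanishes at $0$ together with its gradient. Away from $0$ it is $C^2$, and its Hessians are inverses of Hessians of $\psi_a$.

Let $a'\in W\setminus\{a\}$ and $\omega=(a'-a)/\|a'-a\|$. Then

$$
\psi_a^*(a'-a)\le\sup_v\left\{\langle a'-a,v\rangle-\tfrac12\langle\omega,v\rangle^2\right\}=\tfrac12\|a'-a\|^2.
$$

Therefore $h_a(a')\le\frac12\|a'\|^2=h_{a'}(a')$. So $h_{a'}$ attains the maximum at $a'$, where its gradient is $a'$. This proves the first property.

Now let $w\notin W$. We can write $\zeta=\sum_a\alpha_a\nabla h_a(w)$ as a convex combination over the indices that attain the maximum at $w$. Expanding the minorant $\sum_a\alpha_ah_a$ of $h$ to second order gives the required inequality, with $H^{-1}=\sum_a\alpha_a\nabla^2h_a(w)$. Finally, (M3) gives

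$$
\operatorname{tr}H^p\le\sum_a\alpha_a\operatorname{tr}\big(\nabla^2h_a(w)\big)^{-p}\le\big(C_p\Delta_p(n)\big)^p. \qquad\blacksquare
$$

Write $\mathbb R^d=X\times Y$ and $\Sigma=\operatorname{diag}(I_X,-I_Y)$. A monotone matrix $M$ is the saddle operator of a convex-concave quadratic exactly when $\Sigma M$ is symmetric.

**Theorem 3.3 (interpolation).** *Let $M$ be invertible, with $\Sigma M$ symmetric and $\langle Mz,z\rangle\ge\|Mz\|^2/\Lambda$ for all $z$. For any points $z_1,\dots,z_n$, $n\ge2$, there is a convex-concave function whose saddle operator $\mathbb S$ is $2\Lambda$-Lipschitz and satisfies*

$$
\mathbb S(z_i)=Mz_i\quad(1\le i\le n),\qquad\|D\mathbb S\|_p\le C_p\Lambda\,\Delta_p(n)\quad\text{almost everywhere}.
$$

*Proof.* Put $w_i=Mz_i$. Let $W_X$ consist of $0$ and the $X$-components of the $w_i$. Let $V_X$ be its span and $h_X$ the function from Lemma 3.2. Define $W_Y,V_Y,h_Y$ likewise. Let $P$ be the orthogonal projection onto $V=V_X\times V_Y$, and set

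$$
h(w)=h_X(w_X)+h_Y(w_Y),\qquad B=M^{-1}-\frac1{2\Lambda}I.
$$

Then $\Sigma B$ is symmetric and $\langle Bw,w\rangle\ge\|w\|^2/(2\Lambda)$. We define $\mathbb S(z)$ as the unique $w\in V$ satisfying

$$
Pz\in PBw+\frac1{2\Lambda}\partial h(w). \tag{2}
$$

The right-hand side is maximal and $1/(2\Lambda)$-strongly monotone on $V$. Thus $\mathbb S$ is well defined, monotone, and $2\Lambda$-Lipschitz. Since $z_i=Bw_i+w_i/(2\Lambda)$ and $w_i\in\partial h(w_i)$, we have $\mathbb S(z_i)=w_i$.

Inclusion (2) is the optimality condition for

$$
\mathcal C(x,y)=\max_{w_X\in V_X}\min_{w_Y\in V_Y}\Big\{\langle x,w_X\rangle-\langle y,w_Y\rangle-\tfrac12\langle\Sigma Bw,w\rangle-\frac{h_X(w_X)-h_Y(w_Y)}{2\Lambda}\Big\}.
$$

The objective is strongly concave in $w_X$ and strongly convex in $w_Y$, so the maximum and minimum commute. It follows that $\mathcal C$ is convex in $x$ with subgradient $w_X$, and concave in $y$ with supergradient $-w_Y$. These depend continuously on $(x,y)$, so $\mathbb S$ is the saddle operator of $\mathcal C$.

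It remains to bound the Jacobian. The derivative of a Lipschitz map vanishes almost everywhere on each level set. So for almost every $z$, the Jacobian $A=D\mathbb S(z)$ exists, its $X$-rows vanish if $\mathbb S(z)_X\in W_X$, and its $Y$-rows vanish if $\mathbb S(z)_Y\in W_Y$.

Fix such a $z$ and a vector $v$. Let $w=\mathbb S(z)$ and $w'=\mathbb S(z+tv)$, with subgradients $\zeta,\zeta'$ from (2). Monotonicity of $B$ and convexity of $h$ give

$$
2\Lambda\langle w'-w,tv\rangle\ge\langle\zeta'-\zeta,w'-w\rangle\ge h(w')-h(w)-\langle\zeta,w'-w\rangle. \tag{3}
$$

The last expression is a sum of two nonnegative terms, one for each block. If $w_X\notin W_X$, take $H_X$ from Lemma 3.2. Otherwise $(Av)_X=0$, and we take any $H_X\succ0$ with $\|H_X\|_p\le1$. Choose $H_Y$ similarly and put $H=H_X\oplus H_Y$, which does not depend on $v$. Dividing (3) by $t^2$ and letting $t\to0$, we obtain

$$
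4\Lambda\langle Av,v\rangle\ge\langle H^{-1}Av,Av\rangle.
$$

Since $A=PAP$, we may regard $A$ as an operator on $V$. The matrix $C=H^{-1/2}AH^{-1/2}/(4\Lambda)$ then satisfies $\|Cv\|^2\le\langle Cv,v\rangle$, so $\|C\|\le1$. By (M2), $\|A\|_p\le4\Lambda\|H\|_p\le C_p\Lambda\Delta_p(n)$. $\blacksquare$

We now apply this theorem to a linear chain, hidden by the resisting-oracle argument of [14, 22].

**Theorem 3.4.** *Let $\mu,\ell>0$ and $N\ge1$. In a sufficiently large dimension, every deterministic method that starts at $z_0=0$ and makes $N$ evaluations admits an instance with the following properties. The function is $\phi(z)=\frac\mu2\|z\|^2-\langle b,z\rangle$, the operator $\mathbb S$ is a $4\ell$-Lipschitz sa&#100;dle operator with*

$$
\|D\mathbb S\|_p\le C_p\,\ell\,\Delta_p(N+1)\quad\text{almost everywhere},
$$

*and the output $\hat z$, even when the method is given $R=\|z_\star\|>0$, satisfies*

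$$
\|\hat z-z_\star\|\ge\tfrac34\,e^{-2(N+1)\mu/\ell}\,R.
$$

*Proof.* Let $e_1,\dots,e_{2n}$ be orthonormal, with the odd vectors in $X$ and the even vectors in $Y$. On their span, define

$$
Ae_j=\tfrac12(e_{j-1}-e_{j+1}),\qquad M=\ell(A-A^2),
$$

where $e_0=e_{2n+1}=0$. On the orthogonal complement, set $M=\ell I$.

The matrix $A$ is skew and invertible, exchanges the two blocks, and has norm at most one. So $M$ is invertible and $\Sigma M$ is symmetric. On the span,

$$
\|Mz\|^2=\ell^2(\|Az\|^2+\|A^2z\|^2)\le2\ell\langle Mz,z\rangle.
$$

Thus $M$ satisfies the hypotheses of Theorem 3.3 with $\Lambda=2\ell$.

Choose $a>0$ with $\ell(a+a^2)=\mu$, and $q\in(0,1)$ with $(q^{-1}-q)/2=a$. Then $\log(1/q)\le a\le\mu/\ell$. For $\bar z=\sum_jq^je_j$, coordinates $3,\dots,2n-2$ of $(\mu I+M)\bar z$ vanish. Hence

$$
(\mu I+M)\bar z=b+b',
$$

where $b\in\operatorname{span}(e_1,e_2)$ does not depend on $n\ge3$, and $\|b'\|\to0$ as $n\to\infty$.

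The point $z_\star=(\mu I+M)^{-1}b$ lies within $\|b'\|/\mu$ of $\bar z$. We can therefore fix $n\ge N+3$ so that the projection of $z_\star$ onto $\operatorname{span}\{e_j:j>2N+2\}$ has norm at least $\frac34q^{2N+2}\|z_\star\|$.

Take $\dim X,\dim Y\ge n+N+1$ and fix $e_1,e_2$. This determines $\phi$ and $R$. After receiving the $k$th query $z_k$, choose $e_{2k+1},e_{2k+2}$ orthogonal to $z_1,\dots,z_k$. All later vectors will be orthogonal to these queries as well. The value $Mz_k$ then depends only on $e_1,\dots,e_{2k+2}$, and we return it.

After receiving $\hat z$, choose the remaining vectors orthogonal to $\hat z$ and to all queries. This gives the claimed bound on $\|\hat z-z_\star\|$.

Finally, apply Theorem 3.3 at $z_1,\dots,z_N,z_\star$. The resulting operator $\mathbb S$ produces the same answers, and $z_\star$ is the zero of $\nabla\phi+\mathbb S$. $\blacksquare$

Taking $p=1$ and $\ell=L_{\mathbb S}/4$ shows that the term $(L_{\mathbb S}/\mu)\log(1/\epsilon)$ of NOD remains necessary for deterministic methods when all Jacobians have nuclear norm $O(L_{\mathbb S}\log(N+1))$. Here $N$ is the evaluation budget.

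## 4 Algorithm

Let $0<p\le1$. After translating and rescaling, we may assume $z_0=0$ and $\mu=R=1$, so that $\sigma=\chi$. Given query points $z_1,\dots,z_k$, define

$$
\begin{aligned}
F_k(z)&=\max_{i\le k}\big\{\langle\mathbb S(z_i),z-z_i\rangle-\phi(z_i)\big\},\\
G_{k,u}(z)&=F_k(z)+\phi(u)+\langle\nabla\phi(u),z-u\rangle.
\end{aligned}
$$

The function $F_k+\phi$ is a cutting-plane model of the gap function, and $G_{k,u}$ linearizes its second term at $u$. For a width $s>0$ and an integer $N$, both specified in Lemma 4.3, set

$$
Z_k(\beta,u)=\int e^{-\beta G_{k,u}}\,d\gamma_{0,s},\qquad\Psi_k(\beta,u)=\log\beta-\log Z_k(\beta,u).
$$

The method evaluates $\mathbb S(0)$ and defines $z_1$ by $\nabla\phi(z_1)=-\mathbb S(0)$. For $k=1,2,\dots$, it evaluates $\mathbb S(z_k)$ and performs the update

$$
(\beta_k,u_k)\in\operatorname*{argmax}_{0<\beta\le N,\ u\in\mathbb R^d}\Psi_k(\beta,u),\qquad
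\begin{cases}\text{return }u_k&\text{if }\beta_k=N,\\ z_{k+1}=u_k&\text{otherwise.}\end{cases} \tag{4}
$$

Ties are broken by a fixed rule.

We will show that each step removes a fixed fraction of the mass, while a certain amount of mass must survive. Both parts use the following variant of Grünbaum's inequality [10].

**Lemma 4.1.** *Let $\pi$ have a log-concave density and let $G$ be a finite convex function. If $G$ is integrable under a probability measure $\nu$, then*

$$
\pi(G\le\mathbb E_\nu G)\ge\tfrac14e^{-2\,\mathrm{KL}(\nu\|\pi)}.
$$

*Proof.* By (P1), $\Phi(t)=\pi(G\le t)$ is log-concave. Since $\pi(\Phi(G)\le r)\le r$ for $0\le r\le1$, we have $\mathbb E_\pi\Phi(G)^{-1/2}\le2$. Jensen's inequality and (P2) give

$$
-\tfrac12\log\Phi(\mathbb E_\nu G)\le\mathbb E_\nu\big[-\tfrac12\log\Phi(G)\big]\le\mathrm{KL}(\nu\|\pi)+\log2. \qquad\blacksquare
$$

The logarithmic saving at $p=1$ comes from the fact that $F_k$ has few affine pieces. We prove the required estimate in Appendix B.

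**Lemma 4.2.** *Let $N$ exceed an absolute constant, and put $\rho=\sqrt{\log N}/40$. If $K\subseteq\mathbb R^d$ is an intersection of at most $N$ closed half-spaces and $\gamma(K)\ge\exp(-N^{4/5})$, then*

$$
\gamma_{v,\rho}(K)\ge\exp\Big(-\frac N{200}-\frac{\|v\|^2}{\rho^2}\Big)\qquad\text{for every }v\in\mathbb R^d.
$$

The next lemma converts the pointwise assumption (1) into a global statement.

**Lemma 4.3.** *Let $\chi$ exceed a constant depending on $p$. There are $s\in(0,1]$ and $N=\Theta_p(m_p(\chi))$, depending only on $p$ and $\chi$, such that for any $k\le N$ query points and any $u$, the set*

$$
K=\Big\{z:\ G_{k,u}(z)\le\tfrac1{100}-\tfrac14\|u-z_\star\|^2\Big\}
$$

*satisfies $\gamma_{0,s}(K)\ge e^{-N/100}$.*

*Proof.* Fix $\lambda\ge1$, to be chosen below, and put

$$
\delta=(\chi/\lambda)^p,\qquad\tau^2=\frac1{200\lambda\delta},\qquad J=(I+\mathbb S/\lambda)^{-1}.
$$

For $w\sim\gamma_{c,\tau}$, consider the random vectors

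$$
z=J(w),\qquad g=\mathbb S(z)=\lambda(w-z),
$$

with means $\bar z$ and $\bar g$.

The map $c\mapsto\bar z$ is an average of firmly nonexpansive maps, so it is firmly nonexpansive. As $c$ varies, the pairs $(\bar z,\bar g)$ therefore form the graph of a maximal monotone operator. Its sum with $\nabla\phi$ has a zero, so we can fix $c$ such that

$$
\nabla\phi(\bar z)+\bar g=0. \tag{5}
$$

Let $\nu$ be the law of $z$.

*Entropy and covariance.* The map $J$ is bi-Lipschitz. Hence the monotone matrix $A=D\mathbb S(z)/\lambda$ exists almost surely, and $\sum_js_j(A)^p\le\delta$. A change of variables gives

$$
\mathrm{KL}(\nu\|\gamma_{\bar z,\tau})=\mathbb E\log|\det(I+A)|+\frac{\mathbb E\|z-\bar z\|^2-\mathbb E\|w-c\|^2}{2\tau^2}\le\frac\delta p. \tag{6}
$$

Here the fraction involving $\tau$ is nonpositive because $J$ is nonexpansive. For the determinant we used (M1) and $\log(1+t)\le t^p/p$.

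As a function of $w$, the vector $g$ is $\lambda$-Lipschitz, with Jacobian $\lambda A(I+A)^{-1}$. Both $(I+A)^{-1}$ and $A(I+A)^{-1}$ are contractions. Thus the trace of this Jacobian is at most

$$
\lambda\sum_j\min\{1,s_j(A)\}\le\lambda\delta.
$$

Using $z=w-g/\lambda$ and Gaussian integration by parts, we get

$$
\mathbb E\langle g,z-\bar z\rangle=\mathbb E\langle g,w-c\rangle-\frac{\mathbb E\|g-\bar g\|^2}\lambda\le\tau^2\lambda\delta=\frac1{200}. \tag{7}
$$

Taking expectations in $\langle g-\mathbb S(z_\star),z-z_\star\rangle\ge0$ and using (5) and strong convexity yields

$$
\|\bar z-z_\star\|^2\le-\langle\bar g-\mathbb S(z_\star),\bar z-z_\star\rangle\le\frac1{200}. \tag{8}
$$

In particular, $\|\bar z\|\le2$.

*The model under $\nu$.* Let $\omega_i$ be a unit vector parallel to $\bar z-z_i$. Monotonicity, strong convexity, and (5) imply

$$
\begin{aligned}
\langle\mathbb S(z_i),z-z_i\rangle-\phi(z_i)+\phi(\bar z)
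&\le\langle g,z-\bar z\rangle+\langle g-\bar g,\bar z-z_i\rangle-\tfrac12\|\bar z-z_i\|^2\\
&\le\langle g,z-\bar z\rangle+\tfrac12\langle g-\bar g,\omega_i\rangle^2.
\end{aligned}
$$

We maximize over $i$ and apply (7) and (P3). Provided that

$$
\lambda\log(2eN)\le\delta/2, \tag{9}
$$

we obtain

$$
\mathbb E_\nu F_k+\phi(\bar z)\le\frac1{200}+\lambda^2\tau^2\log(2eN)\le\frac3{400}.
$$

By strong convexity and (8),

$$
\mathbb E_\nu G_{k,u}\le\frac3{400}-\tfrac12\|u-\bar z\|^2\le\frac1{100}-\tfrac14\|u-z_\star\|^2. \tag{10}
$$

*The case $p<1$.* Take $\lambda=1$, $s=\tau$, and $N=\lceil100(802+2/p)\chi^p\rceil$. Then (9) holds for large $\chi$. Since $\nu$ has mean $\bar z$, (6) gives

$$
\mathrm{KL}(\nu\|\gamma_{0,s})\le\frac\delta p+\frac{\|\bar z\|^2}{2\tau^2}\le\Big(\frac1p+400\Big)\delta.
$$

Lemma 4.1 and (10) now show that $\gamma_{0,s}(K)\ge e^{-N/100}$.

*The case $p=1$.* Take $\lambda=\chi^{1/4}$ and $N=\lceil10^9\chi/\log\chi\rceil$, so that $\delta=\chi^{3/4}$. Let $s=\rho\tau$, with $\rho$ from Lemma 4.2. For large $\chi$, condition (9) holds and $s\le1$. Lemma 4.1, (6), and (10) give

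$$
\gamma_{\bar z,\tau}(K)\ge\tfrac14e^{-2\delta}\ge\exp(-N^{4/5}).
$$

The set $K$ is an intersection of at most $N$ half-spaces. Apply Lemma 4.2 to $(K-\bar z)/\tau$ with $v=-\bar z/\tau$. Since $\log N\ge\frac12\log\chi$,

$$
\frac{\|v\|^2}{\rho^2}\le\frac{800\cdot1600\,\chi}{\log N}\le\frac N{200}.
$$

Therefore $\gamma_{0,s}(K)\ge e^{-N/100}$. $\blacksquare$

**Theorem 4.4.** *Let $0<p\le1$ and let $\chi$ exceed a constant depending on $p$. With the parameters of Lemma 4.3, method (4) stops after at most $N+1=O_p(m_p(\chi))$ evaluations of $\mathbb S$. Its output is within $R/2$ of $z_\star$.*

*Proof.* Use the coordinate $b=\nabla\phi(u)$, in which

$$
G_{k,u}(z)=F_k(z)+\langle b,z\rangle-\phi^*(b).
$$

By Jensen's inequality, $\Psi_k\le\log\beta+\beta\big(\int F_k\,d\gamma_{0,s}-\phi^*(b)\big)$. Since $\phi^*$ is coercive and bounded below, the maximum in (4) is attained. Denote its value by $\Psi_k^\star$.

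Let $\pi$ be the probability measure proportional to $e^{-\beta_kG_{k,u_k}}\gamma_{0,s}$. It has a log-concave density. The optimality conditions in $b$ and $\beta$ are

$$
\mathbb E_\pi z=u_k,\qquad\mathbb E_\pi G_{k,u_k}=\mathbb E_\pi F_k+\phi(u_k)\ge-\frac1{\beta_k}, \tag{11}
$$

with equality if $\beta_k<N$. For $k\le N$, Lemma 4.3 gives

$$
-\log Z_k(\beta,u)\le\frac N{100}+\beta\Big(\frac1{100}-\tfrac14\|u-z_\star\|^2\Big). \tag{12}
$$

In particular, $\Psi_k^\star\le\log N+N/50$.

*Progress.* Suppose that $\beta_k<N$. The new affine piece is

$$
f(z)=\langle\mathbb S(u_k),z-u_k\rangle-\phi(u_k).
$$

By (11), the convex function $F_k-f$ has mean $-1/\beta_k$ under $\pi$. Lemma 4.1 with $\nu=\pi$ shows that $f-F_k\ge1/\beta_k$ with probability at least $1/4$. Hence

$$
\frac{Z_{k+1}(\beta_k,u_k)}{Z_k(\beta_k,u_k)}=\mathbb E_\pi e^{-\beta_k(f-F_k)_+}\le1-\frac{1-e^{-1}}4<e^{-1/6}.
$$

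Thus $\Psi_{k+1}^\star\ge\Psi_k^\star+1/6$.

*Initialization.* Strong convexity gives $\|z_1-z_\star\|\le\|\mathbb S(0)-\mathbb S(z_\star)\|\le\chi$. Consequently $\|z_1\|\le2\chi$, and

$$
\|\mathbb T(z_1)\|=\|\mathbb S(z_1)-\mathbb S(0)\|\le2\chi^2.
$$

Since $G_{1,z_1}(z)=\langle\mathbb T(z_1),z-z_1\rangle$, the choice $\beta=1/(4\chi^3)$ gives

$$
\log Z_1(\beta,z_1)=\beta\langle\mathbb T(z_1),z_1\rangle+\tfrac12\beta^2s^2\|\mathbb T(z_1)\|^2\le2.
$$

Therefore $\Psi_1^\star\ge-\log(4\chi^3)-2\ge-N/20$ for large $\chi$.

*Termination.* If the method reached iteration $N$, we would have

$$
-\frac N{20}+\frac{N-1}6\le\log N+\frac N{50},
$$

which is false for large $N$. So it stops at some $k<N$, with $\beta_k=N$. By (11),

$$
-\log Z_k(N,u_k)=N\,\mathbb E_\pi G_{k,u_k}+\mathrm{KL}(\pi\|\gamma_{0,s})\ge-1.
$$

Comparing this with (12), we conclude that $\|u_k-z_\star\|^2\le4(1/50+1/N)<1/4$. $\blacksquare$

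Restarting the method gives relative accuracy $\epsilon\le1/2$ with $O_p(m_p(\chi)\log(1/\epsilon))$ evaluations, whatever the value of $L_\phi$.

### 4.1 Bilinear coupling case

For comparison, we record what deflation achieves for skew linear operators. The idea is classical, and we include a proof to cover non-quadratic $\phi$.

**Proposition 4.5.** *Let $0<p<\infty$ and $\chi\ge2$. If $\phi$ is known and $\mathbb S$ is a skew-symmetric matrix with $\|\mathbb S\|_p\le\sigma$, then a deterministic method halves the distance to $z_\star$ with $O(\chi^{p/(p+1)})$ evaluations.*

*Proof.* Put $\lambda=\mu\chi^{p/(p+1)}$. Maintain a subspace $E$, initially zero, on which $\mathbb S$ is known. Let $P$ project onto $E^\perp$ and set $\mathbb B=P\mathbb SP$. By skew symmetry, $\mathbb S-\mathbb B$ is known.

Attempt the step of Lemma 2.1 with $\mathbb A=\nabla\phi+\mathbb S-\mathbb B$, and accept it if the hypothesis $\|\mathbb B(u-z)\|\le\lambda\|u-z\|$ holds. A total of $O(\lambda/\mu)$ accepted steps suffices.

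If the test fails, the unit vector $v$ along $P(u-z)$ satisfies $\|\mathbb Bv\|>\lambda$. Add $v$ and $v'=\mathbb Bv/\|\mathbb Bv\|$ to $E$ and try again. Each attempt, including this update, costs $O(1)$ evaluations.

After $k$ failures, the vectors $v_1,v_1',\dots,v_k,v_k'$ are orthonormal. The vector $\mathbb Sv_i$ belongs to $E$ after the $i$th update. Hence the matrix $(\langle\mathbb Sv_i,v_j'\rangle)_{i,j}$ is triangular, and its diagonal entries exceed $\lambda$. By (M1) and the arithmetic-geometric mean inequality,

$$
\lambda^k\le\prod_{j\le k}s_j(\mathbb S)\le(\sigma^p/k)^{k/p}.
$$

Thus $k\le(\sigma/\lambda)^p=\chi^{p/(p+1)}$. $\blacksquare$

If $\mathbb S$ is instead a convex gradient, the accelerated proximal gradient method [5] needs $O(\sqrt\chi)$ evaluations per halving. At $p=1$, therefore, neither a gradient nor a skew linear operator can be the hard instance.

### 4.2 Matching bounds and earlier work

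*Proof of Theorem 2.2.* Lemma 2.1 with $\mathbb A=\nabla\phi$ and $\lambda=\min\{L_{\mathbb S},\sigma\}$ gives $\mathcal N_p=O(\min\{L_{\mathbb S}/\mu,\chi\})$. This also covers bounded $\chi$. Theorem 4.4 supplies the remaining upper bound.

For the lower bound with $p\le1$, take $\ell=8(N+1)\mu$ in Theorem 3.4. Since $\frac34e^{-1/4}>\frac12$, we have $\mathcal N_p>N$ whenever $N\ge1$ and

$$
32(N+1)\le L_{\mathbb S}/\mu,\qquad C_p(N+1)\Delta_p(N+1)\le\chi.
$$

The quantity $n\Delta_p(n)$ equals $n^{1/p}$ for $p<1$ and $n\log n$ for $p=1$. Both conditions therefore hold for all $N\ge1$ up to a $p$-dependent constant multiple of $\min\{L_{\mathbb S}/\mu,m_p(\chi)\}$. Also $\mathcal N_p\ge1$, since two constant operators can have solutions at distance $2R$ from each other.

For $p>1$, use the instance constructed for $p=1$. It satisfies

$$
\|D\mathbb S\|_p\le\|D\mathbb S\|^{1-1/p}\|D\mathbb S\|_1^{1/p}\le C_p\,\ell\,(\log(N+1))^{1/p},
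$$

and the same argument applies. $\blacksquare$

Since $\phi$ is a known quadratic in the hard instances, the lower bounds hold in the decomposed-oracle model of [12]. That model permits any monotone remainder, and we do not claim that our remainders are acyclic. The upper bound counts only evaluations of $\mathbb S$. It uses $\phi$ freely and computes Gaussian integrals exactly.

The closest separation we know is due to Podlipnova et al. [16]. They determine the complexity of saddle problems in terms of the operator norms of the Hessian blocks of the coupling, and show that nonlinear coupling can be polynomially harder than bilinear coupling. Their separation disappears when the blocks share one bound, whereas ours concerns a single Schatten bound on the whole Jacobian.

Spectral decay has long been used for linear equations [15]. More recently, it has been used for minimization of quadratics and of functions with Lipschitz Hessians [13], and in zeroth-order optimization [21]. We are not aware of earlier tight bounds for nonlinear monotone operators under (1).

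Several ingredients adapt known ideas. Lemma 3.2 follows the pattern of smooth convex interpolation by conjugation [19] and by convex envelopes [3], with paraboloids replaced by functions of small Hessian. The functions in Appendix A are related to the smoothing of [11] and the regularizers of [1].

Method (4) descends from the center-of-gravity method of Levin and Newman (see [14]), and is close in spirit to the entropic cutting-plane method of [8]. The use of (P4) to control a polytope with few facets goes back to Gluskin [9].

## 5 Conclusion

Under a pointwise Schatten bound, deterministic methods can improve the remainder term of NOD by a power when $p<1$, by exactly a logarithm when $p=1$, and by at most a fractional power of a logarithm when $p>1$. For every finite $p$, non-bilinear coupling is polynomially harder than bilinear coupling.

Our hard instances depend on the queries, so the randomized complexity remains open. We also leave open the logarithmic gap for $p>1$, and whether the bound of Theorem 4.4 can be attained with only $O(\sqrt{L_\phi/\mu})$ evaluations of $\nabla\phi$ per halving.

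## Appendix A. Proof of Lemma 3.1

We construct a smooth norm $t$ on $\mathbb R^n$ with unit ball $\{u:\sum_j\varphi(u_j)\le1\}$, where $\varphi$ is even and convex with $\varphi(0)=0$. On the unit sphere, put

$$
\vartheta=\sum_ju_j\varphi'(u_j),\qquad D=\frac{\operatorname{diag}(\varphi''(u_j))}{\vartheta}.
$$

Convexity gives $\vartheta\ge\sum_j\varphi(u_j)=1$. We choose $\varphi$ so that

$$
\max_j|y_j|\le t(y)\le C_p\max_j|y_j|,\qquad\sum_jD_{jj}^p\le C_p\Delta_p(n)^p. \tag{13}
$$

**Case 1: $p=1$.** Take $\varphi(u)=|u|^q$ with $q=2+\log n$. Then $t$ is the $\ell_q$ norm, and the first part of (13) holds with constant $n^{1/q}\le e$. Moreover $\vartheta=q$, so Hölder's inequality gives

$$
\operatorname{tr}D=(q-1)\sum_j|u_j|^{q-2}\le(q-1)n^{2/q}\le e^2(1+\log n).
$$

**Case 2: $p<1$.** Put $r=2p/(1-p)$ and

$$
\varphi(u)=\frac{(1-u^2)^{-r}-1}{n}\quad(|u|<1),
$$

with $\varphi=+\infty$ elsewhere. The unit ball lies in $(-1,1)^n$ and contains the cube of half-width $(1-2^{-1/r})^{1/2}$. This proves the first part of (13).

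Direct differentiation gives $\varphi''(u)\le4r(r+2)n^{-1}(1-u^2)^{-r-2}$. Since $p(r+2)=r$, on the unit sphere we have

$$
\sum_jD_{jj}^p\le C_pn^{-p}\sum_j(1-u_j^2)^{-r}=2C_pn^{1-p}.
$$

In both cases, the implicit function theorem shows that $t$ is $C^2$ away from the origin. At $y\ne0$, put $u=y/t(y)$. Differentiating $\sum_j\varphi(y_j/t)=1$ twice yields

$$
g:=\nabla t=\frac{(\varphi'(u_j))_j}{\vartheta},\qquad\nabla^2\big(\tfrac12t^2\big)=gg^\top+(I-gu^\top)D(I-ug^\top).
$$

Since $|u_j|\le1$,

$$
\nabla^2\big(\tfrac12t^2\big)\preceq2D+(1+2\operatorname{tr}D)\,gg^\top.
$$

The first part of (13) also gives $\sum_j|g_j|\le C_p$.

Let $Uv=(\langle\omega_j,v\rangle)_j$. This map is injective on $V$, and $\dim V\le n$. Define

$$
\psi(v)=\tfrac12t(Uv)^2+\tfrac12n^{-1/p}\|v\|^2.
$$

This function is strongly convex, homogeneous of degree two, and $C^2$ away from zero. It is therefore $C^1$, with zero gradient at the origin. By (13), it dominates each $\frac12\langle\omega_j,v\rangle^2$. Finally,

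$$
\nabla^2\psi\preceq2\sum_jD_{jj}\,\omega_j\omega_j^\top+(1+2\operatorname{tr}D)(U^\top g)(U^\top g)^\top+n^{-1/p}I.
$$

We have $\|U^\top g\|\le C_p$ and $(\operatorname{tr}D)^p\le\sum_jD_{jj}^p$. Thus (M3) and (13) give

$$
\operatorname{tr}(\nabla^2\psi)^p\le C_p\Big(1+\sum_jD_{jj}^p\Big)\le C_p\Delta_p(n)^p. \qquad\blacksquare
$$

## Appendix B. Proof of Lemma 4.2

By projecting onto the span of the normals of the half-spaces, we may assume $d\le N$. All estimates below hold for sufficiently large $N$.

**Step 1: a symmetric subset.** Let $\xi,\xi'$ be independent standard Gaussian vectors. Then $c=(\xi+\xi')/2$ and $x=(\xi-\xi')/\sqrt2$ are independent, $x$ is standard Gaussian, and

$$
\Pr(c\pm x/\sqrt2\in K)\ge e^{-2N^{4/5}}.
$$

Markov's inequality applied to $e^{\|c\|^2/2}$ gives $\Pr(\|c\|^2>2N)\le2^{d/2}e^{-N}\le e^{-N/2}$. Hence there is a fixed $c$ with $\|c\|^2\le2N$ for which

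$$
Q=\{x:c\pm x/\sqrt2\in K\}\qquad\text{satisfies}\qquad\gamma(Q)\ge e^{-3N^{4/5}}.
$$

The set $Q$ is an intersection of at most $N$ symmetric slabs of positive width. Write it as $\{x:|\langle a_i,x\rangle|\le1\text{ for all }i\}$.

**Step 2: few long normals.** Let $\theta(t)$ be the standard Gaussian measure of $[-t,t]$, and put $r=3/\sqrt{\log N}$. Apply Gram–Schmidt to the $a_i$, always selecting the longest residual, and stop when all residuals have length at most $r$.

This produces orthonormal vectors $q_1,\dots,q_n$ and selected lengths $r_1,\dots,r_n>r$. They satisfy $|\langle a_i,q_j\rangle|\le r_j$ for all $i,j$. Let $a_i^\perp$ be the final residuals.

In the coordinates $x_j=\langle q_j,x\rangle$, the $j$th selected constraint confines $x_j$ to an interval of length $2/r_j$, given the earlier coordinates. Among intervals of a given length, the centered one has the largest Gaussian measure. Therefore

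$$
\gamma(Q)\le\prod_{j\le n}\theta(1/r_j)\le\exp\big(-n(1-\theta(1/r))\big). \tag{14}
$$

Since $1-\theta(1/r)=N^{-1/18+o(1)}\ge N^{-1/10}$, we obtain $n\le3N^{9/10}$.

**Step 3: shrinking.** Put $t=1/(\sqrt2\rho)\le1$. The set $tQ$ contains every $x$ satisfying

$$
|x_j|\le\frac t{2Nr_j}\quad(j\le n),\qquad|\langle a_i^\perp,x\rangle|\le\frac t2\quad\text{for all }i.
$$

These two families of conditions are independent under $\gamma$. Concavity of $\theta$ gives $\theta(\alpha s)\ge\alpha\theta(s)$ for $0\le\alpha\le1$. Combining this with (14) and (P4), we get

$$
\gamma(tQ)\ge\Big(\frac t{2N}\Big)^n\gamma(Q)\,\theta\Big(\frac t{2r}\Big)^N.
$$

Here $t/(2r)=40/(6\sqrt2)>4$ and $\theta(4)>e^{-1/1000}$. Thus $\gamma(tQ)\ge\exp(-N/1000-o(N))$.

**Step 4: shifting.** For a symmetric set $B$, averaging the densities at $x$ and $-x$ shows that $\gamma(B+a)\ge e^{-\|a\|^2/2}\gamma(B)$. Since $c+Q/\sqrt2\subseteq K$,

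$$
\gamma_{v,\rho}(K)\ge\gamma\Big(tQ+\frac{c-v}\rho\Big)\ge\exp\Big(-\frac{\|c\|^2+\|v\|^2}{\rho^2}\Big)\gamma(tQ).
$$

Finally, $\|c\|^2/\rho^2=O(N/\log N)=o(N)$, which gives the stated bound. $\blacksquare$
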